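\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,enumitem,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\jet}{jet}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

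\begin{document}
\title{Size and Density in Fractal Gaussian Networks:\\ The limits of inference from a single graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Fractal Gaussian Network (FGN) has a fractality parameter $\nu$, a size parameter $n$ and a density parameter $\rho$. We study how well one network determines $n$ and $\rho$. We work in any dimension, with $0<\nu<2$ known, a known latent covariance satisfying a H\"older condition, and $\rho$ bounded away from $0$ and $\infty$. Given the vertex count and the degrees of $m$ uniformly sampled vertices, where $\log n\le m\le n$, the best possible relative error for $n/\rho$ is
\[
\exp\Big(-\Theta\Big(\frac{\log m}{1+\log(\log n/\log m)}\Big)\Big).
\]
The same holds for either parameter when the other is known. Thus no fixed power of $\log n$ sampled degrees suffices to learn the density, while any faster growth does. When both parameters are unknown, neither can be estimated consistently, even from the whole graph. We bound the limiting minimax risk from both sides on the cube and find it exactly on the torus. The estimators continue Gaussian Multiplicative Chaos analytically in its parameter. The lower bound for sampled degrees rests on a smoothness estimate for the joint law of the Taylor coefficients of the chaos.
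\end{abstract}

\section{Fractal Networks and Their Latent Parameters}

\textbf{Two parameters that look easy.} The Fractal Gaussian Network of Ghosh, Balasubramanian and Yang \cite{GBY} is a random geometric graph whose vertices are drawn from a Gaussian Multiplicative Chaos (GMC) in dimension $d$. The parameter $\nu$ sets the strength of the chaos, $n$ is the expected number of vertices, and $\rho$ is asymptotically the expected number of neighbors of a fixed location. Only the combinatorial graph is observed.

Statistical work on the model has concentrated on $\nu$. For the size, \cite[Section 4.1]{GBY} uses the vertex count $N$, which is accurate on the logarithmic scale. The density is described in \cite[Section 3.3]{GBY} as a local parameter, to be learnt from the numbers of neighbors of sampled vertices. At $\nu=0$ both proposals are consistent, and any diverging number of sampled degrees determines $\rho$. For $\nu>0$, however, $N/n$ has a random limit, and the vertices lie where the chaos is unusually heavy. We ask how far the two proposals can be improved.

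\textbf{What can be learnt.} Let $d\ge1$ and $0<\nu<2$. We take $d$, $\nu$ and the latent covariance to be known, the last subject to Assumption~\ref{ass}, and we keep $\rho$ in a compact subset of $(0,\infty)$. For $\log n\le m\le n$, put
\begin{equation}\label{eq:R}
R=R(m,n)=\frac{\log m}{1+\log(\log n/\log m)}.
\end{equation}
\begin{itemize}[itemsep=2pt]
\item From $N$ and $m$ uniformly sampled degrees, $n/\rho$ can be estimated with relative error $O_P(e^{-cR})$. From the whole graph the error is $O_P(n^{-c})$ (Theorem~\ref{thm:upper}).
\item From these sampled data, no procedure detects a relative change of $e^{-CR}$ in $n$, in $\rho$, or in both (Theorem~\ref{thm:lower}). So when $n$ is known, $\rho$ can be learnt from them if and only if $\log m/\log\log n\to\infty$.
\item If both parameters are unknown, a Gaussian error of fixed size in $\log n$ and $\log\rho$ is unavoidable, even with the whole graph. On the torus our estimators attain this bound exactly (Theorem~\ref{thm:joint}).
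\end{itemize}
The lower bounds hold all the more when $\nu$ is unknown. We do not determine the constants $c$ and $C$ in the exponents.

Up to a constant, $n/\rho$ is the volume of the latent space in units of the connection radius. Almost all of this volume is far from every vertex, so it is not obvious that the graph can measure it. We show that fractional moments of the degrees trace out a random analytic function $H(q)$ near $q=1$. The volume is found by continuing this function to $q=0$, where its value is deterministic. Roughly speaking, $m$ degrees reveal of the order of $R$ Taylor coefficients of $H$, and each coefficient improves the accuracy by a constant factor.

\textbf{Earlier work.} The closest work after \cite{GBY} is that of Cai \cite{Cai}, on the planar model with $\rho$ known. It shows that a typical vertex has degree $n^{\nu/2+o(1)}$, estimates $\nu$ consistently from degree quantiles, and builds Monte Carlo confidence sets whose coverage is guaranteed when $n$ is unknown. We know of no earlier consistent estimator, or minimax lower bound, for $n$ or $\rho$ from one graph with $\nu>0$.

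Several of our tools have well-known ancestors. Analytic dependence on the parameter goes back to Biggins \cite{Big} for branching random walks, and is established for GMC in \cite{LRV,JSW}. Comparison of log-correlated fields up to a H\"older function is developed in \cite{JSW}. Convergence of normalized power sums to another chaos underlies the statistics of cascades and multifractal measures \cite{OW,LS}. Derivatives of the limiting martingale appear as random cumulants in the Edgeworth expansions of \cite{GK}, and densities for the mass of a chaos are obtained in \cite{RoV,AJJ}. Extrapolation, and moment matching for lower bounds, are standard in the unseen species problem \cite{GT,WY}. For the stability of analytic continuation see \cite{Tre}.

\textbf{Organization.} Section~\ref{sec:gmc} sets up the chaos as an analytic function. Section~\ref{sec:fgn} defines the network and relates its degrees to that function. Section~\ref{sec:stat} contains the estimators and the lower bounds.

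\section{Gaussian Multiplicative Chaos: The Analytic Viewpoint}\label{sec:gmc}

The latent space $\Omega$ is either the cube $[-1/2,1/2]^d$ or the torus $\RR^d/\mathbb Z^d$, with distance $|x-y|$. Fix $0<\ga<\sqrt{2d}$, and let $\nu=\ga^2/d$.

\begin{assumption}\label{ass}
The field $X$ is centered, stationary and Gaussian. For some $\alpha_0\in(0,1]$, its covariance is as follows.
\begin{itemize}[itemsep=2pt]
\item On the cube it is $\int_1^\infty k(u(x-y))\,\dd u/u$. Here $k\ge0$ is continuous, radial and positive definite, $k(0)=1$, $\int_1^\infty k(u\vec e)\,\dd u/u<\infty$ for a unit vector $\vec e$, and $1-k(x)=O(|x|^{\alpha_0})$.
\item On the torus it is $\sum_{j\in\mathbb Z^d}\kappa_je^{2\pi i j\cdot(x-y)}$. Here every $\kappa_j=\kappa_{-j}$ is positive, and $\kappa_j=|S^{d-1}|^{-1}|j|^{-d}(1+O(|j|^{-\alpha_0}))$.
\end{itemize}
\end{assumption}
The first case is the setting of \cite{GBY}, with the H\"older condition at the origin added. We write $\bar X=\int_\Omega X$, and $\cH$ for the Cameron--Martin space of $X$ on $\Omega$. We write $\|\cdot\|_\alpha$ for the norm of the H\"older space $C^\alpha(\Omega)$, and $W^l$ for the $L^2$ Sobolev space of order $l$. Positive constants $c,C$ may change from line to line. They depend only on $d$, $\ga$, the law of $X$ and the range of $\rho$. Once a probability level $\eta$ is fixed, $C$ may also depend on $\eta$.

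For $0<\beta<\sqrt{2d}$, let $M^\beta$ be the chaos $e^{\beta X-\beta^2\EE X^2/2}\dd x$, and put $M=M^\ga$. We use the following standard facts \cite{RhV,Sha,Ber}. The chaos is a measurable function of the field, and martingale and mollifier approximations give the same limit. Its total mass is a.s.\ positive and finite. Adding a continuous $g\in\cH$ to $X$ multiplies $M^\beta$ by $e^{\beta g}$.

We compare $X$ with a reference field. Fix a smooth kernel $k_0$ as in the first case of Assumption~\ref{ass}, supported in the ball of radius $1/4$. On either space, let
\[
\EE[Y_s(x)Y_{s'}(y)]=\int_0^{s\wedge s'}k_0(e^u(x-y))\,\dd u,\qquad \cF_s=\sigma(Y_u:u\le s),\qquad Y=Y_\infty .
\]
By the usual bounds on Gaussian suprema,
\begin{equation}\label{eq:sup}
(1+s)^{-1}\sup_\Omega\big(|Y_s|+e^{-s}|\nabla Y_s|\big)\quad\text{has moments of all orders, bounded in $s$.}
\end{equation}
Let $\mu^\beta$ be the chaos of $Y$, and put $\mu=\mu^\ga$ and $\mu_s=e^{\ga Y_s-\ga^2s/2}\dd x$. Then $\mu=e^{\ga Y_s-\ga^2s/2}\mu^{(s)}$, where $\mu^{(s)}$ is independent of $\cF_s$ and has range of dependence at most $e^{-s}/4$. Locally, $\mu^{(s)}$ has the law of $e^{-ds}\mu(e^s\,\cdot)$, with $\mu$ taken on $\RR^d$. Set
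\[
\zeta(q)=\tfrac12\ga^2(q^2-q),
\]
and fix $p\in(1,2]$ with $p<2/\nu$. Then $\theta=d(p-1)-\zeta(p)$ is positive, and the moment bound for GMC \cite{RoV,RhV} reads
\begin{equation}\label{eq:mom}
\EE\,\mu(Q)^p\le Ce^{-(d+\theta)s}\qquad\text{for every cube $Q$ of side at most $e^{-s}$, $s\ge0$.}
\end{equation}

\begin{lemma}\label{lem:ref}
The fields can be coupled so that $X=Y+h$, where $h$ is a Gaussian element of $C^{2\alpha}(\Omega)$ for some $\alpha\in(0,1/2)$. There is a constant $\upsilon$ such that $M^\beta=e^{\beta h-\beta^2\upsilon/2}\mu^\beta$. Moreover $\|g\|_\cH\le C\|g\|_{W^{d/2}}$, where on the cube the right side may be computed for any extension of $g$ to $\RR^d$.
\end{lemma}

\begin{proof}
Consider the cube. Write $k(x)=\EE\cos(\Xi\cdot x)$ with $\Xi$ rotation invariant, and let $F(r)=\PP[|\Xi|\le r]$. The spectral density of $X$ is $|S^{d-1}|^{-1}|\xi|^{-d}F(|\xi|)$. For a standard Gaussian vector $G$ we have $\EE e^{-|\Xi|^2/(2r^2)}=\EE k(G/r)$. This gives
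\[
\int_0^1F(r)\,\frac{\dd r}{r}<\infty,\qquad 1-F(r)\le Cr^{-\alpha_0}.
\]
The same holds for the function $F_0$ attached to $k_0$. Build $X$ and $Y$ from one white noise in frequency space. Their difference has spectral density $|S^{d-1}|^{-1}|\xi|^{-d}(\sqrt F-\sqrt{F_0})^2$. This is integrable and $O(|\xi|^{-d-2\alpha_0})$, so $h$ is H\"older by Kolmogorov's criterion. The process $(Y_s)$ is then sampled conditionally on $Y$. The two covariances differ by the continuous function $\int_{|x-y|}^\infty(k-k_0)(u\vec e)\,\dd u/u$. Let $\upsilon$ be its value on the diagonal. Mollifying both fields gives the formula for $M^\beta$.

Next take a probability density $\phi$ with $\phi(0)>0$ whose Fourier transform is smooth and supported in the unit ball. Since $k\ge0$, for $r\le1$ we have
\[
F(r)\ge\int k(x)r^d\phi(rx)\,\dd x\ge cr^d .
\]
So the spectral density of $X$ is at least $c(1+|\xi|)^{-d}$, which proves the last claim.

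On the torus, the Fourier coefficients of the covariance of $Y$ are $|S^{d-1}|^{-1}|j|^{-d}F_0(2\pi|j|)$ for $j\ne0$. The same argument applies with Fourier series, and $\kappa_j\ge c(1+|j|)^{-d}$ holds by assumption.
\end{proof}

Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_\alpha$. For complex $z$ with bounded real part,
\begin{equation}\label{eq:mult}
\|e^{zh}\Theta\|_*\le(1+|z|)\,C_h\|\Theta\|_*,
\end{equation}
where the random variable $C_h$ has moments of all orders. This lets us insert the factor $e^{zh}$ by H\"older's inequality, although $h$ depends on $Y$.

\begin{lemma}\label{lem:avg}
There is $p_1>1$ with the following property. Let $\Theta$ be a random complex measure on $\Omega$. Suppose that, given $\cF_s$, its restrictions to sets at mutual distance at least $3e^{-s}$ are independent. Suppose also that $\EE|\Theta|(\Omega)\le B$, and that $\EE|\Theta|(Q)^p\le B^pe^{-(d+\theta)s}$ for cubes $Q$ of side at most $e^{-s}$. Then $\|\Theta-\EE[\Theta\mid\cF_s]\|_*$ has $L^{p_1}$ norm at most $CBe^{-cs}$.
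\end{lemma}

\begin{proof}
Let $\Theta^\circ$ be the centered measure. Divide $\Omega$ into $\lceil e^s\rceil^d$ equal cubes, and split these into a bounded number of $3e^{-s}$-separated families. For independent centered variables, $\EE|\sum\xi_i|^p\le C\sum\EE|\xi_i|^p$ \cite{vBE}. Applying this conditionally in each family gives $\EE|\Theta^\circ(E)|\le CBe^{-\theta s/p}$ for every Borel set $E$. Approximating a H\"older function by a constant on each of $j^d$ equal cubes, we obtain
\[
\EE\|\Theta^\circ\|_*\le CB\big(j^de^{-\theta s/p}+j^{-\alpha}\big).
\]
For the best $j$ this is at most $CBe^{-cs}$. The $L^p$ norm is at most $CBe^{ds}$ by the triangle inequality. Interpolation between the two bounds finishes the proof.
\end{proof}

Put $V_s=\ga(Y_s+h)$ and $\tau_s=\ga^2(s+\upsilon)$. For complex $q$ and $y$, define
\[
\cM_{q,s}=e^{qV_s-q^2\tau_s/2}\dd x,\qquad H_s(q)=\cM_{q,s}(\Omega),\qquad \psi_{y,s}=e^{y(V_s-\tau_s)-y^2\tau_s/2}.
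\]
Note that $\psi_{y,s}\cM_{1,s}=\cM_{1+y,s}$. We need the known analyticity of the chaos in the following quantitative form.

\begin{proposition}\label{prop:an}
Let $\eps>0$ be small enough, and let $\cU=\{q\in\mathbb C:\operatorname{dist}(q,[0,1])<2\eps\}$. Almost surely, as $s\to\infty$ through the integers, $\cM_{q,s}$ converges in $\|\cdot\|_*$, uniformly on $\cU$, to a holomorphic limit $\cM_q$. We have $\EE\sup_{\cU}\|\cM_q\|_*<\infty$ and
\begin{equation}\label{eq:rate}
\EE\sup_{q\in\cU,\ |y|\le\eps}\|\psi_{y,s}(\cM_q-\cM_{q,s})\|_*\le Ce^{-cs}.
\end{equation}
The function $H(q)=\cM_q(1)$ satisfies
\begin{equation}\label{eq:H}
H(0)=1,\qquad H'(0)=\ga\bar X,\qquad H(1)=M(\Omega).
\end{equation}
\end{proposition}

\begin{proof}
First omit $h$. For an integer $j\ge s$, let $\Theta=\psi_{y,s}(\cM_{q,j+1}-\cM_{q,j})$, where $q$ is within $3\eps$ of $[0,1]$ and $|y|\le2\eps$. This measure is centered given $\cF_j$. By a Gaussian computation, the modulus of its density has mean at most $Ce^{C\eps j}$ and $p$-th moment at most $Ce^{\zeta(p)j+C\eps j}$. By Jensen's inequality, Lemma~\ref{lem:avg} applies at scale $j$ with $B=Ce^{C\eps j}$.

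Restoring $h$ by \eqref{eq:mult}, we get $\EE\|\Theta\|_*\le Ce^{-cj}$ for small $\eps$. Since $\Theta$ is holomorphic in $(q,y)$, the mean value property gives the same bound for the supremum over $q\in\cU$ and $|y|\le\eps$. Summing over $j$ proves the convergence and the two bounds. Finally, $H_s(0)=1$, $H_s'(0)=\int V_s\to\ga\bar X$, and $\cM_1=M$ by Lemma~\ref{lem:ref}.
\end{proof}

For real $q\in(0,1]$ we have $\cM_q=M^{q\ga}$. By the identity theorem, $H$ is therefore a function of $X$ alone. Adding a H\"older function $g\in\cH$ to $X$ replaces $H(q)$ by $\cM_q(e^{q\ga g})$.

\section{Fractal Gaussian Networks and Their Degrees}\label{sec:fgn}

For real $n,\rho>0$, put $\sigma=\pi^{-1/2}(\rho/n)^{1/d}$ and $t=\log(1/\sigma)$. Given $M$, the network of \cite{GBY} is built in two steps.
\begin{itemize}[noitemsep]
\item The vertices form a Poisson process of intensity $nM$. Their number is $N$.
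\item Vertices at $x$ and $y$ are joined with probability $e^{-|x-y|^2/\sigma^2}$, independently over pairs.
\end{itemize}
All estimates below are uniform for $\rho$ in a fixed compact subset of $(0,\infty)$. In particular $t=d^{-1}\log n+O(1)$.

\subsection{Single-Pass and Degree-Query Observation Models}
In the \emph{single-pass model} of \cite{GBY} we see one graph, including its isolated vertices, without the positions. In the \emph{degree-query model} we see only $N$ and the degrees $D_1,\dots,D_m$ of $m$ vertices drawn uniformly with replacement. We write $P^{(m)}_{n,\rho}$ for the law of these data, averaged over the field.

\subsection{Fractional Moments of the Degrees}
Let $\varphi_t(x)=\pi^{-d/2}e^{dt}\exp(-e^{2t}|x|^2)$, and define
\[
L_t(x)=\int_\Omega\varphi_t(x-y)M(\dd y),\qquad T_t(q)=\int_\Omega L_t^{\,q-1}\,\dd M .
\]
Given $M$, a vertex placed at $x$ has a Poisson number of neighbors with mean $\rho L_t(x)$.

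We will often use a deterministic bound. Let $\lambda$ be a finite measure and $r\ge e^{-t}$. If $E$ is covered by $j$ sets of diameter at most $e^{-t}$, then
\begin{equation}\label{eq:inv}
\int_E\Big(\int_{|x-y|\le r}\varphi_t(x-y)\lambda(\dd y)\Big)^{-1}\lambda(\dd x)\le Cje^{-dt}.
\end{equation}
Indeed, on a covering set $Q$ the inner integral is at least $ce^{dt}\lambda(Q)$. In particular $\int L_t^{-1}\dd M\le C$.

\begin{proposition}\label{prop:deg}
After decreasing $\eps\le 1/2$ if necessary, there is a deterministic continuous function $A$ on the half-disc $\mathcal D=\{|q-1|\le\eps,\ \re q\le1\}$, with $1/2\le|A|\le2$, such that for large $t$
\begin{align}
&\EE\big|e^{-\zeta(q)t}T_t(q)-A(q)H(q)\big|\le Ce^{-ct}, && q\in\mathcal D,\label{eq:low}\\
&\EE|T_t(1+i\xi)|\le C|\xi|e^{-ct}, && \xi\in\RR,\ |\xi|\ge\eps,\label{eq:high}\\
&\EE\Big|\frac{e^{-\zeta(q)t}}{n\rho^{q-1}}\sum_v(1+\deg v)^{q-1}-A(q)H(q)\Big|\le Ce^{-ct}, && q\in[1-\eps,1].\label{eq:graph}
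\end{align}
The function $A$ is given by \eqref{eq:b} and \eqref{eq:A} below, and does not depend on $n$ or $\rho$.
\end{proposition}

\begin{proof}
Let $1/2\le\re q\le1$. With $\mu$ taken on $\RR^d$, put
\begin{equation}\label{eq:b}
b_u(q)=\EE\int_{[0,1]^d}\Big(\int_{|x-y|\le e^{-u/2}}\varphi_u(x-y)\mu(\dd y)\Big)^{q-1}\mu(\dd x).
\end{equation}
By \eqref{eq:inv}, $b_u$ is continuous and $|b_u|\le C$. We first show that, for real $s$ with $|s-t/2|\le2$,
\begin{equation}\label{eq:fact}
\EE\big|T_t(q)-b_{t-s}(q)\,e^{\zeta(q)(s+\upsilon)}H_s(q)\big|\le C|q|e^{-ct}.
\end{equation}

\emph{Freezing the coarse field.} Put $r=e^{-(s+t)/2}$ and $w=V_s-\tau_s/2$, so that $M=e^w\mu^{(s)}$. Let
\[
\widetilde L(x)=\int_{y\in\Omega,\ |x-y|\le r}\varphi_t(x-y)\mu^{(s)}(\dd y),\qquad \omega=\sup_{|x-y|\le r}|w(x)-w(y)|.
\]
By \eqref{eq:sup} and Lemma~\ref{lem:ref}, each $L^j$ norm of $\omega$ is $O(e^{-ct})$. With $\beta_t=\exp(dt-e^{t-s})$ we have
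\[
e^{-\omega}e^w\widetilde L\le L_t\le e^{\omega}e^w\widetilde L+\beta_tM(\Omega).
\]
By \eqref{eq:inv}, $\int(e^w\widetilde L)^{-1}\dd M=\int\widetilde L^{-1}\dd\mu^{(s)}\le C$. Hence
\[
\int\big|\log L_t-\log(e^w\widetilde L)\big|\,\dd M\le(\omega+C\beta_t)M(\Omega).
\]
For $x,y>0$ and $-1/2\le\re z\le0$ one has $|x^z-y^z|^2\le2|z|(1+x^{-1}+y^{-1})|\log(x/y)|$. The Cauchy--Schwarz inequality now gives
\[
\Big|T_t(q)-\int(e^w\widetilde L)^{q-1}\dd M\Big|\le C|q|\,(1+M(\Omega))\,(\omega+\beta_t)^{1/2}.
\]
The right side has mean at most $C|q|e^{-ct}$, because $M(\Omega)$ has a moment of order greater than one.

\emph{Averaging the fine field.} Let $w_0=\ga Y_s-\ga^2s/2$ and $\Theta=(e^{w_0}\widetilde L)^{q-1}\mu$. The last integral equals $\int e^{q(w-w_0)}\dd\Theta$, and $w-w_0=\ga h-\ga^2\upsilon/2$. We have $|\Theta|\le\mu+\widetilde L^{-1}\mu^{(s)}$. So by \eqref{eq:mom} and \eqref{eq:inv}, Lemma~\ref{lem:avg} applies with $B=C$.

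By stationarity and scaling, $\EE[\Theta\mid\cF_s]=b_{t-s}(q)e^{qw_0}\dd x$, except on the set $E$ of points within $r$ of the boundary of the cube. On $E$, both measures have total variation at most $C(\mu_s(E)+r)$. This has mean $O(r)$ and is bounded in $L^p$, so by interpolation it is exponentially small in some $L^{p'}$ with $p'>1$. Since $\int e^{qw}\dd x=e^{\zeta(q)(s+\upsilon)}H_s(q)$, the bound \eqref{eq:mult} yields \eqref{eq:fact}.

\emph{Proof of \eqref{eq:low}.} Apply \eqref{eq:fact} to the field $Y$ itself, for which $\upsilon=0$ and $\EE H_s(q)=1$. Take $t=2u$, use the two values $s=u$ and $s=2u-u'$ with $|u-u'|\le1$, and compare expectations. This gives
\[
\big|b_u(q)e^{-\zeta(q)u}-b_{u'}(q)e^{-\zeta(q)u'}\big|\le C|q|e^{-2cu}\big|e^{-2\zeta(q)u}\big|.
\]
As $\zeta(1)=0$, the right side decays exponentially on $\mathcal D$ when $\eps$ is small. Therefore the limit
\begin{equation}\label{eq:A}
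A(q)=e^{\zeta(q)\upsilon}\lim_{u\to\infty}b_u(q)e^{-\zeta(q)u}
\end{equation}
is reached uniformly and exponentially fast. It is continuous with $A(1)=1$, so $1/2\le|A|\le2$ for small $\eps$. Now \eqref{eq:low} follows from \eqref{eq:fact} with $s=\lfloor t/2\rfloor$ and from \eqref{eq:rate}.

\emph{Proof of \eqref{eq:high}.} For $q=1+i\xi$, the measure $e^{qw_0}\dd x$ has modulus $\mu_s$. Its conditional mean given $\cF_{s/2}$ has modulus $e^{-\ga^2\xi^2s/4}\mu_{s/2}$. Lemma~\ref{lem:avg} at scale $s/2$ and \eqref{eq:mult} give $\EE|\int e^{qw}\dd x|\le C|\xi|e^{-ct}$ for $|\xi|\ge\eps$. Insert this in \eqref{eq:fact}.

\emph{Proof of \eqref{eq:graph}.} Let $D$ be Poisson with mean $\Lambda$, and let $-1/2\le z\le0$. Then $\EE|(1+D)^z-\Lambda^z|\le2\Lambda^{-1/2}$. This is immediate for $\Lambda<1$. For $\Lambda\ge1$ it follows from
\[
|(1+D)^z-\Lambda^z|\le\Big|\log\frac{1+D}{\Lambda}\Big|\le\frac{|1+D-\Lambda|}{\sqrt{(1+D)\Lambda}},
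\]
the Cauchy--Schwarz inequality and $\EE(1+D)^{-1}\le\Lambda^{-1}$. By Mecke's formula, replacing each $1+\deg v$ by $\rho L_t(x_v)$ thus changes the sum in \eqref{eq:graph} by at most $Cn\,\EE T_t(1/2)$ in mean. This is at most $Cne^{-ct}$ by \eqref{eq:fact}, since $\zeta(1/2)<0$. Given $M$, the new sum has mean $n\rho^{q-1}T_t(q)$, and variance at most $Cn(1+M(\Omega))$ by \eqref{eq:inv}. The exponents in these errors do not depend on $\eps$. So \eqref{eq:graph} follows from \eqref{eq:low} when $\eps$ is small.
\end{proof}

\section{Size and Density as Statistical Parameters}\label{sec:stat}

From now on $\eps$ and $\cU$ are fixed. For large $n$, the quantity $R$ in \eqref{eq:R} is at least $1$.

\subsection{Estimation by Analytic Continuation}

For $N\ge2$, compute from the data
\[
\hat t=\tfrac12\log\pi+\tfrac1d\log N,\qquad \ell=\frac\eps2\min\Big(1,\sqrt{\frac{\log m}{\log N}}\Big),\qquad B=2+\frac{\log m}{\log(1/\ell)},
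\]
and, for $q$ in the interval $I=[1-\ell,1]$,
\[
\widehat S(q)=\frac{e^{-\zeta(q)\hat t}}{A(q)}\cdot\frac1m\sum_{i=1}^m(1+D_i)^{q-1}.
\]
Consider the holomorphic functions $g$ on $\cU$ that are real on the real axis and satisfy $|g|\le B$ and $g(0)\ge1/B$. This class is compact by Montel's theorem. Let $\hat f$ be a measurable choice of minimizer of $\int_I|g-\widehat S|$ in it, and set
\begin{equation}\label{eq:est}
\log\hat\rho=\frac{\hat f'(0)}{\hat f(0)}+\frac\nu2\log\hat f(0),\qquad \hat n=N\hat f(0)\,\hat\rho .
\end{equation}
In the single-pass model we take $m=N$ and use every degree once. For $N\le1$ the estimators are arbitrary.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds, and that $0<\nu<2$ and the law of $X$ are known. For every $\eta>0$, all large $n$, and $\log n\le m\le n$, the following holds with probability at least $1-\eta$:
\[
\Big|\log\frac{\hat n/\hat\rho}{n/\rho}\Big|+\Big|\log\frac{\hat\rho}{\rho}-\ga\bar X\Big|+\Big|\log\frac{\hat n}{n}-\ga\bar X\Big|\le Ce^{-cR}.
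\]
In the single-pass model the same holds with right side $Cn^{-c}$.
\end{theorem}

\begin{proof}
The target of the fit is
\[
f(q)=\frac nN\,\rho^{q-1}e^{\zeta(q)(t-\hat t)}H(q).
\]
By \eqref{eq:H}, $f(0)=n/(N\rho)$, and so $t-\hat t=d^{-1}\log f(0)$. Since $\zeta'(0)=-\ga^2/2$,
\begin{equation}\label{eq:ident}
Nf(0)=\frac n\rho,\qquad \frac{f'(0)}{f(0)}+\frac\nu2\log f(0)=\log\rho+\ga\bar X .
\end{equation}
As $N/n\to M(\Omega)>0$ in probability, $\sup_\cU|f|$ and $1/f(0)$ are bounded in probability. Also $cR\le\log m/\log(1/\ell)\le CR$ with probability tending to one. If $R$ is bounded, so is $B$, and the left side of the theorem is bounded in probability. We may therefore assume that $R$ exceeds a constant depending on $\eta$. Then $f$ lies in the fitted class with probability at least $1-\eta/2$.

Let $S$ be defined like $\widehat S$, with the average taken over all vertices. By \eqref{eq:graph}, $\int_{1-\eps}^1|S-f|=O_P(n^{-c})$. Given the graph, $\widehat S(q)$ has mean $S(q)$. Because $\zeta(2q-1)-2\zeta(q)=\ga^2(1-q)^2$, its variance for $q\in I$ is at most
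\[
Cm^{-1}e^{\ga^2\ell^2\hat t}S(2q-1)\le Cm^{-1/2}S(2q-1).
\]
Here we used $\ga^2<2d$ and $\eps\le1/2$. Since $1/\ell=O_P(\log n)$ and $m\le n$, it follows that $\ell^{-1}\int_I|\widehat S-f|=O_P(m^{-c})$. Hence, with probability at least $1-\eta$, the function $g=(\hat f-f)/(2B)$ satisfies
\[
|g|\le1\ \text{ on }\cU,\qquad \ell^{-1}\int_I|g|\le Cm^{-c}.
\]
As $|g'|\le C$ on $I$, we have $(\sup_I|g|)^2\le C\ell^{-1}\int_I|g|$.

Let $u$ be the Green potential in $\cU$ of the uniform probability measure on $I$. Then $u\le C\log(1/\ell)$ everywhere, and $u\ge c$ on the disc $|q|\le\eps$. The maximum principle in $\cU\setminus I$ gives
\[
\log|g(q)|\le\frac{u(q)}{\sup u}\,\log\sup_I|g|\le C-c\,\frac{\log m}{\log(1/\ell)}\qquad(|q|\le\eps).
\]
By Cauchy's estimate, $|\hat f(0)-f(0)|+|\hat f'(0)-f'(0)|\le CBe^{-cR}$. Comparing \eqref{eq:est} with \eqref{eq:ident} costs a fixed power of $B\le CR$, which is absorbed by decreasing $c$. In the single-pass model $\widehat S=S$ and $\ell=\eps/2$, and the same argument applies.
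\end{proof}

If $\rho$ is known, $\rho N\hat f(0)$ thus estimates $n$ from one graph with polynomially small relative error. The relative error of $N$ does not tend to zero.

\subsection{The Taylor Coefficients of the Chaos}

For a function $g$ holomorphic near $1$, let $\jet_Jg=(g^{(j)}(1)/j!)_{0\le j\le J}$. A small change of $(n,\rho)$ multiplies the function seen through the degrees by $e^{P}$, where $P$ is a small quadratic polynomial. We show that $\jet_JH$ does not detect this when $P$ is exponentially small in $J$. We start with a lemma that will be used twice.

\begin{lemma}\label{lem:id}
Let $G$ be a standard Gaussian vector in $\RR^j$, and let $\delta,\Lambda>0$. Suppose that $\Phi:\RR^j\to\RR^j$ is $C^1$ on the ball $|u|\le\delta\Lambda$, with $\|D\Phi-\mathrm{Id}\|\le\beta\le1/2$ there. Then
\[
\TV\big(\Phi(\delta G),\ \Phi(0)+\delta G\big)\le\PP[|G|>\Lambda]+C\beta(j+\Lambda^2),
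\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We may take $\delta=1$ and $\Phi(0)=0$. On the ball, $\Phi$ is injective, $|\log\det D\Phi|\le2\beta j$, and $\big||\Phi(u)|^2-|u|^2\big|\le3\beta\Lambda^2$. By a change of variables, the two laws have common mass at least $\PP[|G|\le\Lambda]e^{-C\beta(j+\Lambda^2)}$.
\end{proof}

\begin{proposition}\label{prop:jet}
For every $\eta>0$ there is $C$ such that, for every $J\ge2$ and every real quadratic polynomial $P$ with coefficients at most $e^{-CJ}$ in absolute value,
\[
\TV\big(\jet_JH,\ \jet_J(e^PH)\big)\le\eta .
\]
\end{proposition}

\begin{proof}
It suffices to obtain a fixed multiple of $\eta$. For each integer $s\ge1$, by \eqref{eq:sup} and Proposition~\ref{prop:an}, there is an event of probability at least $1-\eta$ on which
\[
\sup_\cU\|\cM_q\|_*\le C,\qquad H(1)\ge1/C,\qquad \sup_{|y|\le\eps}\|\psi_{y,s}\|_{2\alpha}\le e^{Cs},
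\]
and the supremum in \eqref{eq:rate} is at most $Ce^{-cs}$. The constants do not depend on $s$. We work on this event with $s=\lceil C_1J\rceil$, for a large constant $C_1$. Put $\tau=\tau_s$ and $l=2d+2$.

\emph{Step 1: the map $g\mapsto\jet_J\cM_\cdot(g)$, from $W^l$ to $\RR^{J+1}$, has all $J+1$ singular values at least $e^{-CJ}$.} Define the Hermite polynomials $P_j$ by $e^{yx-y^2\tau/2}=\sum_jP_j(x)y^j$. They are orthogonal for the law $\mathcal N(0,\tau)$, whose $L^2$ norm we denote by $\|\cdot\|_\tau$. We have $\|P_j\|_\tau^2=\tau^j/j!$ and $P_j'=P_{j-1}$. Fix a unit vector $a\in\RR^{J+1}$, and put
\[
Q=\sum_{j\le J}a_jP_j,\qquad g=Q(V_s-\tau).
\]
For $C_1$ large, $\tau\ge J$ and so $\|Q\|_\tau\ge1$. Also $\|Q^{(j)}\|_\tau\le(J/\tau)^{j/2}\|Q\|_\tau$. From $\cM_{1+y,s}=\psi_{y,s}\cM_{1,s}$ we get
\[
a\cdot\jet_J\cM_{\cdot,s}(g)=\int Q(V_s-\tau)^2\,\dd\cM_{1,s}.
\]
Write $H_s(1+y)=\sum_jh_jy^j$. Then $|h_j|\le C\eps^{-j}$, and $h_0\ge H(1)/2$ for $C_1$ large. Comparing coefficients in
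\[
\int e^{y(V_s-\tau)}\dd\cM_{1,s}=e^{y^2\tau/2}H_s(1+y)
\]
shows that $\int F(V_s-\tau)\,\dd\cM_{1,s}=\sum_jh_j\int F^{(j)}\dd\mathcal N(0,\tau)$ for every polynomial $F$. Take $F=Q^2$. By Leibniz's rule and the Cauchy--Schwarz inequality,
\[
\int Q(V_s-\tau)^2\,\dd\cM_{1,s}\ge\|Q\|_\tau^2\Big(h_0-\sum_{j\ge1}|h_j|\big(2\sqrt{J/\tau}\big)^j\Big)\ge\frac{H(1)}4
\]
when $C_1$ is large. By Cauchy's formula in $q$ and in $y$, replacing $\cM_{\cdot,s}$ by $\cM_\cdot$ changes $a\cdot\jet_J\cM_{\cdot,s}(g)$ by at most $C(J+1)^2\eps^{-2J}e^{-cs}$. We fix $C_1$ so large that this is at most $H(1)/8$.

Thus $a\cdot\jet_J\cM_\cdot(g)\ge1/C$, and $\|g\|_{2\alpha}\le e^{CJ}$. This linear functional of $g$ has norm at most $e^{CJ}$ on $C^\alpha$. Mollifying $g$ at scale $r$, after extending it beyond the cube, changes it by at most $Cr^\alpha\|g\|_{2\alpha}$ in $C^\alpha$. Take $r=e^{-C'J}$ with $C'$ large. We obtain a function of $W^l$ norm at most $e^{CJ}$ on which the functional is still at least $1/C$. Since $a$ was arbitrary, Step 1 follows.

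\emph{Step 2: perturbing the field.} Let
\[
\Psi(g)=\jet_J\big(q\mapsto\log\cM_q(e^{q\ga g})\big).
\]
This is the value of $\jet_J\log H$ for the field $X+g$. If $|q-1|$ and $\|g\|_\alpha$ are at most $1/C$, with $g$ possibly complex, then $|\cM_q(e^{q\ga g})-H(1)|\le H(1)/2$. By Cauchy's estimates, $\|D^2\Psi\|\le e^{CJ}$ on a ball of radius $1/C$ in $C^\alpha$. Furthermore
\[
D\Psi(0)g=\jet_J\big(q\ga\,\cM_q(g)/H(q)\big).
\]
Multiplication of jets by $H(q)/(q\ga)$ is invertible and has norm at most $e^{CJ}$. So by Step 1, the singular values of $D\Psi(0):W^l\to\RR^{J+1}$ are also at least $e^{-CJ}$. Let $E$ be an isometry from $\RR^{J+1}$ onto the orthogonal complement of its kernel, and put $\Gamma=D\Psi(0)E$. Then $\|\Gamma^{-1}\|\le e^{CJ}$.

Let $\cG$ be an independent Gaussian field with Cameron--Martin space $W^l$. It takes values in $W^{d+2}$, which embeds in $C^1$ and in $\cH$. By the Cameron--Martin theorem,
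\begin{equation}\label{eq:XG}
\TV(X,X+\delta\cG)\le C\delta .
\end{equation}
Given $X$ and $(Y_u)$, write $\cG=EG+\cG_\perp$, with $G$ standard Gaussian in $\RR^{J+1}$ and independent of $\cG_\perp$. By Jensen's inequality $\EE\|\cG_\perp\|_\alpha\le\EE\|\cG\|_\alpha$, so $\|\cG_\perp\|_\alpha\le C$ with probability at least $1-\eta$. Condition on such a $\cG_\perp$, and let $\Lambda=\sqrt{(J+1)/\eta}$. For $\delta$ small, the map
\[
\Phi(u)=\Gamma^{-1}\Psi(Eu+\delta\cG_\perp)
\]
satisfies $\|D\Phi-\mathrm{Id}\|\le e^{CJ}\delta$ on the ball $|u|\le\delta\Lambda$. Take $\delta=e^{-C_2J}$ with $C_2$ large. By Lemma~\ref{lem:id}, the conditional law of $\Psi(\delta\cG)$ is within $2\eta$ of a Gaussian law with covariance $\delta^2\Gamma\Gamma^{\top}$. Translation by $\jet_JP$ moves that Gaussian law by at most $\delta^{-1}\|\Gamma^{-1}\|\,|\jet_JP|$ in total variation. This is at most $\eta$ if the constant in the statement is large enough.

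Averaging and using \eqref{eq:XG}, we find that $\jet_J\log H$ and $\jet_J(P+\log H)$ are within $10\eta$ in total variation. Exponentiating the jets completes the proof.
\end{proof}

\subsection{A Matching Lower Bound for Degree Queries}

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass} holds and $0<\nu<2$. For every $\eta>0$ there is $C$ such that, for all large $n$ and $\log n\le m\le n$,
\[
\TV\big(P^{(m)}_{n,\rho},\ P^{(m)}_{ne^a,\rho e^b}\big)\le\eta\qquad\text{whenever }|a|,|b|\le e^{-CR}.
\]
\end{theorem}

\begin{proof}
Tildes refer to the second pair of parameters, so $\tilde t=t+(a-b)/d$. Let $c_0>0$ be a small constant. Again it suffices to obtain a fixed multiple of $\eta$.

If $m>n^{c_0}$, then $R\ge c\log n$, and we may assume $|a|,|b|\le n^{-3}$. Use the same field for both graphs. The vertex sets can be coupled to agree except with probability $O(n^{-2})$. Each edge probability changes by $O(n^{-3})$, and $N=O_P(n)$. So the whole graphs agree with probability tending to one.

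Assume from now on that $m\le n^{c_0}$. We choose $c_0$ small enough that each of the finitely many errors of the form $m^Ce^{-ct}$ below tends to zero. Note also that $t\le Cm$.

\emph{Step 1: reduction to the local intensities.} Given $X$, let $x_1,\dots,x_m$ be independent with law $\bar M=M/M(\Omega)$. Define $Z\in\RR^{m+1}$ by
\[
Z_0=\log(nM(\Omega)),\qquad Z_i=\log(\rho L_t(x_i))\quad(1\le i\le m).
\]
Put $r=e^{-t/2}$. With probability tending to one,
\begin{equation}\label{eq:good}
\sup_x\bar M(B(x,8r))\le e^{-ct},\qquad \min_{i\ne j}|x_i-x_j|>8r,\qquad \min_iL_t(x_i)\ge e^{-t}.
\end{equation}
The first bound follows from \eqref{eq:mom} and a union bound over cubes of side $r$. The second follows from the first, and the third from \eqref{eq:inv}.

With probability tending to one no vertex is queried twice, and we may take $x_1,\dots,x_m$ to be the queried positions. Each other vertex is adjacent to $x_i$ with probability $e^{Z_i-Z_0}$. On \eqref{eq:good}, the probability that two queried vertices are adjacent or have a common neighbor is at most $Nm^2\exp(-e^t)$. So up to $o(1)$ in total variation, the data are generated from $Z$ as follows. Draw $N$ from the Poisson law with mean $e^{Z_0}$. Then draw multinomial degrees, with $N-m$ trials and cell probabilities $e^{Z_i-Z_0}$. This rule does not involve the parameters, so it suffices to bound $\TV(Z,\widetilde Z)$.

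\emph{Step 2: adding noise.} Let $G$ be an independent standard Gaussian vector in $\RR^{m+1}$, and let $\delta=m^{-4}$. We claim that
\begin{equation}\label{eq:noise}
\TV(Z,Z+\delta G)\to0 .
\end{equation}
Fix an $r$-net of $\Omega$ with $O(r^{-d})$ points. Fix a smooth $\chi:\RR^d\to[0,1]$ that equals $1$ on $B(0,2)$ and is supported in $B(0,3)$. By Lemma~\ref{lem:ref} and scaling, the bumps $\chi((\cdot-y)/r)$ have $\cH$ norm at most $C$. So with probability tending to one, their Paley--Wiener integrals $\langle\cdot,X\rangle_\cH$ are at most $C\sqrt t$ in absolute value, for all net points $y$. The same holds for the constant function $1$. Let $\chi_i$ be the bump at the net point nearest to $x_i$, and put
\[
\chi_0=1-\sum_{i=1}^m\chi_i,\qquad g_u=\sum_{i=0}^mu_i\chi_i\quad(u\in\RR^{m+1}).
\]
Apply the Cameron--Martin theorem separately for each choice of the $m$ net points. It shows that the law of $(X+g_u/\ga,x_1,\dots,x_m)$ has density
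\[
\exp\Big(\frac{\langle g_u,X\rangle_\cH}{\ga}-\frac{\|g_u\|_\cH^2}{2\ga^2}\Big)\prod_{i=1}^m\frac{e^{-g_u(x_i)}}{\int e^{-g_u}\dd\bar M}
\]
with respect to the law of $(X,x_1,\dots,x_m)$. For $|u|\le\delta m$, the logarithm of this density is $O(1/m)$ on the event just described. So the two laws are $o(1)$ apart, uniformly in such $u$. Let $\Phi(u)$ be the vector $Z$ computed from $e^{g_u}M$ at the same points $x_i$. Since $\PP[|G|>m]\to0$, we have shown that $\TV(Z,\Phi(\delta G))\to0$.

Now condition on the field and the points, assuming \eqref{eq:good} and $M(\Omega)\le t$. The functions $\chi_i$ then form a partition of unity. With $M_0=M$ and $M_i=\varphi_t(x_i-\cdot)M$,
\[
\frac{\partial\Phi_i}{\partial u_j}=\frac{\int\chi_je^{g_u}\dd M_i}{\int e^{g_u}\dd M_i}.
\]
Each row of this matrix is a probability vector. For $|u|\le\delta m$, its diagonal entries are at least $1-Cme^{-ct}$. For $i=0$ this follows from the first bound in \eqref{eq:good}. For $i\ge1$ it follows from the third, since $\chi_i=1$ on $B(x_i,r)$ and $\varphi_t(x_i-\cdot)\le\exp(dt-e^t)$ outside that ball. Lemma~\ref{lem:id} with $\Lambda=m$ now proves \eqref{eq:noise}. The same statement holds for $\widetilde Z$.

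\emph{Step 3: matching Taylor coefficients.} Put
\[
J=\lceil40R\rceil,\qquad P(q)=a+b(q-1)+\zeta(q)\,\frac{a-b}{d}.
\]
By Proposition~\ref{prop:jet}, we can couple two copies $X,\widetilde X$ of the field so that $\jet_JH=\jet_J(e^P\widetilde H)$ with probability at least $1-\eta$. At a further cost of $\eta$, assume that $H$ and $\widetilde H$ are bounded by $C$ on $\cU$, and are at least $1/C$ at $q=1$. We condition on such a pair of fields. Then $Z_0=\widetilde Z_0$, because $H(1)=e^a\widetilde H(1)$.

The variables $Z_1,\dots,Z_m$ are now i.i.d., with characteristic function
\[
\phi(\xi)=\rho^{i\xi}\,T_t(1+i\xi)/H(1).
\]
Let $\tilde\phi$ be its counterpart. For $|\xi|\le\eps$ and $q=1+i\xi$, the main terms given by \eqref{eq:low} for $\phi$ and $\tilde\phi$ differ by
\[
\frac{\rho^{i\xi}A(q)e^{\zeta(q)t}}{H(1)}\big(H(q)-e^{P(q)}\widetilde H(q)\big).
\]
The last factor vanishes to order $J+1$ at $q=1$. By the Schwarz lemma, the whole expression has modulus at most
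\[
Ce^{-\ga^2\xi^2t/2}\Big(\frac{|\xi|}\eps\Big)^{J+1}\le C\Big(\frac{J+1}{\eps^2\ga^2t}\Big)^{(J+1)/2}.
\]
Put $x=\log n/\log m\ge1/c_0$. Since $J+1\le42\log m$, the last fraction is $O(1/x)$. For small $c_0$ it is at most $x^{-1/2}$, and $\log x\ge1$. The bound is then at most $Cx^{-10R}\le Cm^{-5}$.

The errors in \eqref{eq:low} and \eqref{eq:high}, integrated against $e^{-\delta^2\xi^2}\dd\xi$, have mean at most $C\delta^{-2}e^{-ct}$. We also have $|\phi-\tilde\phi|\le2$. So after discarding a further event of probability $o(1)$,
\[
\int_\RR|\phi(\xi)-\tilde\phi(\xi)|^2e^{-\delta^2\xi^2}\dd\xi\le Cm^{-10}.
\]
By Plancherel's theorem, the conditional densities of $Z_1+\delta G_1$ and $\widetilde Z_1+\delta G_1$ are within $Cm^{-5}$ in $L^2$. Each has mass $O(m^{-2})$ outside $[-Cm,Cm]$, by \eqref{eq:inv} and the bound $L_t\le e^{dt}M(\Omega)$. Their total variation distance is therefore $O(m^{-2})$, and that of the $m$-fold products is $O(1/m)$. Averaging over the fields and using \eqref{eq:noise} gives $\TV(Z,\widetilde Z)\le2\eta+o(1)$.
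\end{proof}

\begin{remark}[The number of queries]
Take $a=0$ or $b=0$ in Theorem~\ref{thm:lower}. Even if one parameter is known, every estimator of the logarithm of the other errs by at least $e^{-CR}/2$, with probability at least $(1-\eta)/2$, at one of two parameter values. Together with Theorem~\ref{thm:upper}, this identifies the optimal error as $e^{-\Theta(R)}$, up to a constant factor. For $m=(\log n)^K$ we have $R\to K$. More generally, $R\to\infty$ exactly when $\log m/\log\log n\to\infty$. This condition is thus necessary and sufficient for locally uniform consistency.
\end{remark}

\subsection{Inferring Both Parameters}

Theorem~\ref{thm:upper} leaves the common error $\ga\bar X$ in $\log\hat n$ and $\log\hat\rho$. We now show that an error of this kind cannot be removed. Put
\[
\kappa=\Var\bar X,\qquad \kappa_*=\|1\|_\cH^{-2}=\inf\Big\{\Var\int_\Omega\phi X:\ \phi\in C_c^\infty(\Omega^\circ),\ \int\phi=1\Big\}.
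\]
By Lemma~\ref{lem:ref}, $0<\kappa_*\le\kappa$. On the torus, $\kappa_*=\kappa=\kappa_0$. Let $\mathcal L\ge0$ be a bounded, continuous, even loss function that is non-decreasing on $[0,\infty)$. In the single-pass model, define
\[
\mathcal R_{n,B}=\inf_{\check n}\ \sup_{|a|,|b|\le B}\ \EE_{ne^a,\,e^b}\,\mathcal L\Big(\log\frac{\check n}{ne^a}\Big),
\]
where the subscripts of $\EE$ give the size and the density, and the infimum is over all estimators.

\begin{theorem}\label{thm:joint}
Suppose that Assumption~\ref{ass} holds, and that $0<\nu<2$ and the law of $X$ are known. With $G$ a standard Gaussian variable,
\[
\EE\mathcal L(\ga\sqrt{\kappa_*}\,G)\le\lim_{B\to\infty}\liminf_{n\to\infty}\mathcal R_{n,B}\le\lim_{B\to\infty}\limsup_{n\to\infty}\mathcal R_{n,B}\le\EE\mathcal L(\ga\sqrt\kappa\,G).
\]
The same bounds hold for estimating the density. On the torus the two sides are equal, and the estimators \eqref{eq:est} are asymptotically minimax.
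\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, since $\ga\bar X$ has law $\mathcal N(0,\ga^2\kappa)$.

For the lower bound take $a=b$. Then $\sigma$ does not depend on $a$, and the intensity $ne^aM$ is $n$ times the chaos of the field $X+a/\ga$. So the graph is produced from this shifted field by a rule that does not involve $a$. By the Cameron--Martin theorem, the statistic $\ga\kappa_*\langle1,X+a/\ga\rangle_\cH$ is sufficient for $a$, and its law is $\mathcal N(a,\ga^2\kappa_*)$. Hence, for every $n$, $\mathcal R_{n,B}$ is at least the minimax risk for the mean of this Gaussian law over $[-B,B]$. As $B\to\infty$ that risk tends to $\EE\mathcal L(\ga\sqrt{\kappa_*}G)$; see \cite[Chapter 8]{vdV}. The same family of parameters gives the bound for the density.
\end{proof}

\begin{remark}[Comparison with the vertex count]
On the torus, $\bar X$ is independent of $X-\bar X$. So $\log(N/n)$ converges to $\ga\bar X$ plus an independent term. That term is not constant, because $M(\Omega)$, unlike a lognormal variable, does not have moments of all orders. Hence no fixed multiple of $N$ is asymptotically minimax for a strictly increasing loss.

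The proof of Theorem~\ref{thm:upper} does not use $\kappa_0>0$. For a torus field with $\bar X=0$, such as the periodic field of \cite{Cai}, it shows that $\hat n$ and $\hat\rho$ are both consistent at a polynomial rate when $\nu$ is known.
\end{remark}

\section{Conclusion}

For known positive fractality, one network determines the ratio $n/\rho$ with polynomial accuracy. Under Assumption~\ref{ass}, it determines the common scale of $n$ and $\rho$ only up to a random factor. Learning the ratio from uniformly sampled degrees takes more than any fixed power of $\log n$ queries, and we have found the optimal error up to constants in the exponent.

Those constants remain open, as does the exact risk on the cube within the bounds of Theorem~\ref{thm:joint}. Our query lower bound concerns degrees only, and does not cover procedures that explore the neighborhoods of the sampled vertices. Finally, our estimators use $\nu$ and the latent covariance, and we have not studied the cost of estimating these from the same graph.

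\end{document}
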